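# TARGET FOLLOWING WITH GAUSSIAN WEIGHTS FOR HYPERBOLIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^m$ be the hyperbolicity cone of a polynomial $p$ of degree $n$, and suppose that its closure contains no line. We construct an explicit self-concordant barrier for $K$ with parameter $O(m\log^9(2mn))$. We then give a target-following algorithm for linear optimization over a bounded affine section of $K$. Given an interior point with inner and outer radii $r$ and $R$, it minimizes a linear function of norm at most one to accuracy $\varepsilon R$ in
$$O\big(\sqrt m\,\log^6(2mn)\,\log(2mR/(r\varepsilon))\big)$$
rounds. A round is one batch of evaluations of $p$, together with real arithmetic of polylogarithmic depth. The batches have polynomial size in a randomized version and quasi-polynomial size in a deterministic version. This extends the nearly square-root-of-dimension iteration bounds of Lee and Sidford (linear programming) and of Song and Zhang (semidefinite programming) to hyperbolic programming.

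2020 *Mathematics Subject Classification.* 90C25; 90C51; 90C22.

*Key words and phrases.* Hyperbolic programming; Target-following algorithm; Weighted centers; Self-concordant barrier; Parallel complexity.

## 1. Introduction

Target following replaces the central path by a path of weighted centers whose weights are chosen by the algorithm. It originates with Mizuno [18] and with Jansen, Roos, Terlaky and Vial [14]. Chua extended it to semidefinite programming (SDP) through Cholesky weighted centers [7], and later defined a target map for general conic programs [8]. For matrices of order $n$, the short-step algorithm of [7] halves the duality gap in $O(\sqrt{n\rho})$ iterations, where $\rho\ge1$ is the average weight divided by the smallest weight. In that analysis, unequal weights never improve on equal ones.

Weights that adapt to the iterate can do much better when the number $m$ of variables is small compared with $n$. Vaidya's volumetric approach [24] leads to about $(mn)^{1/4}$ iterations, for SDP as well as linear programming [19, 2]. Lee and Sidford [16] used Lewis weights to reach $\sqrt m$ iterations for linear programming, up to logarithmic factors. Song and Zhang [22] recently extended their barrier to SDP. These constructions use the individual constraints, or products of the constraint matrices.

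A hyperbolic program offers neither. It has eigenvalues, but in general no matrices: a recent preprint shows that some hyperbolicity cones have no semidefinite lift [20]. The interior-point bounds for this class are of order $\sqrt n$, where $n$ is the degree [12, 21], and cutting-plane methods take about $m$ iterations [24]. The universal and entropic barriers [19, 4] give order $\sqrt m$, but the known ways to implement their iterations in polynomial time run long Markov chains [1]. Parallel gradient methods [5] depend polynomially on $1/\varepsilon$.

In this paper we obtain $\sqrt m$ iterations of polylogarithmic depth, up to logarithmic factors, for hyperbolic programs with a bounded feasible region and a given interior point. To our knowledge this is the first such bound beyond SDP. It concerns the number of sequential rounds. The work per round is a polynomial of large degree, and we claim no improvement in sequential running time.

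Our weights come from a Gaussian average of the exponentials of the eigenvalues, with the covariance chosen by a log-determinant problem. This choice is modelled on Lewis weights [16], on the $\ell$-position of Banach space theory [10], and on Gaussian variational approximation [6]. The main difficulty is that the resulting function is not evidently convex. Determinantal representations exist for three vectors at a time, whereas its second derivative involves four. We handle this with a matrix-valued version of Koplienko's spectral shift measure [15], Stahl's theorem [23], and the expansion of a weight matrix along nested subspaces that underlies [7].

1.1. **Organization of material.** Section 2 defines the Gaussian weights and estimates the derivatives of the associated function. Its second derivative is a square minus an error term, and Lemma 5 is what allows the error to be absorbed. Section 3 derives the barrier (Theorem 1). Section 4 gives the proximity measure, the search directions and the targets, and proves the bound on the number of rounds (Theorem 2).

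1.2. **Notations and conventions.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a vector and a matrix, $|(\xi,B)|^2=|\xi|^2+\|B\|_F^2$. The vector $g$ is standard Gaussian in $\mathbb R^m$.

We fix
$$\ell=C_0\log(2mn),$$
where $C_0$ is a sufficiently large absolute constant. The letters $C,C_1,C_2$ denote absolute constants that **do not depend on $C_0$**, and $C$ may change from line to line.

Algorithms use exact real arithmetic and an oracle for the values of $p$. Randomized algorithms may also draw Gaussian samples.

## 2. Gaussian Weights

Let $p$ be a homogeneous polynomial of degree $n$ on $\mathbb R^m$, hyperbolic in some direction, and let $K$ be its open hyperbolicity cone. We assume that $p>0$ on $K$ and that $\overline K$ contains no line.

For $x\in K$, the eigenvalues $\lambda_1,\dots,\lambda_n$ of $h\in\mathbb R^m$ at $x$ are the roots of $\lambda\mapsto p(\lambda x-h)$. Put $\|h\|_x=\max_i|\lambda_i|$. We use three known results.

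**(F1)** (Gårding [11]; see also [3].) The cone $K$ is convex. The eigenvalues are real, and they are all positive exactly when $h\in K$. The function $\|\cdot\|_x$ is a norm with unit ball $(\overline K-x)\cap(x-\overline K)$.

**(F2)** (Helton and Vinnikov [13], in the form given in [17].) For $x\in K$ and $h,u\in\mathbb R^m$, there are real symmetric matrices $A,U$ of order $n$ such that
$$p(ax+bh+cu)=p(x)\det(aI+bA+cU)\qquad(a,b,c\in\mathbb R).$$
We say that $(A,U)$ *represents* $(h,u)$, and we take $A=\operatorname{Diag}(\lambda_1,\dots,\lambda_n)$.

**(F3)** (Stahl [23].) For symmetric $A,U$, there is a positive measure $\nu$ on the convex hull of the spectrum of $U$ such that $\operatorname{tr}e^{A+\tau U}=\int e^{\tau b}\,d\nu(b)$ for all real $\tau$.

For $x\in K$ and an invertible matrix $M$ of order $m$, define
$$Z(x,h)=\sum_{i=1}^n e^{\lambda_i},\qquad \Phi(x,M)=e^{-\ell}\,\mathbb E\,Z(x,Mg),\qquad G(x,M)=\Phi(x,M)-\log|\det M|.$$
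The formula for $\Phi$ also applies to singular $M$. Both $\Phi$ and $G$ depend on $M$ only through $MM^T$. Our barrier will be a multiple of
$$F(x)=\min_M G(x,M). \tag{2.1}$$

The symmetric form $T_j=\frac{(-1)^{j-1}}{(j-1)!}D^j\log p(x)$ satisfies $T_j[h^j]=\sum_i\lambda_i^j$. Hence $Z=n+\sum_{j\ge1}T_j[h^j]/j!$. By Cauchy's estimates for $\log p$, this series is analytic, and its derivatives grow at most exponentially in $h$, locally uniformly in $x$. We may therefore differentiate termwise and under the expectation.

We set $s(x,M)=-\nabla_x\Phi(x,M)$ and
$$H(x,M)=M^T\nabla_M\Phi=e^{-\ell}\,\mathbb E\big[M^T\nabla_hZ(x,Mg)\,g^T\big]=e^{-\ell}M^T\,\mathbb E\big[\nabla_h^2Z(x,Mg)\big]M. \tag{2.2}$$
The last equality is Gaussian integration by parts.

2.1. **Derivatives of spectral sums.** For an entire function $f$, let $Z_f(x,h)=\sum_if(\lambda_i)$. Let $f_a$ be a primitive of $\lambda^ae^\lambda$. We drop the subscript from $\|\cdot\|_x$ when $x$ is fixed. The first lemma converts derivatives in $x$ into derivatives in $h$.

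**Lemma 1.** *For $k\ge1$,*
$$\frac{d^k}{d\tau^k}Z(x+\tau\xi,h+\tau u)\Big|_{\tau=0}=\sum_{a=0}^k\binom ka(-1)^aD_h^kZ_{f_a}(x,h)[\xi^a,u^{k-a}].$$

*Proof.* The derivative of $T_j$ in the direction $\xi$ is $-jT_{j+1}[\xi,\cdot]$. Thus the $a$-th derivative of $T_j[h^j]$ with respect to $x$ in that direction is
$$(-1)^a\frac{(j+a-1)!}{(j-1)!}\,T_{j+a}[h^j,\xi^a]=(-1)^aD_h^a\Big(\frac j{j+a}T_{j+a}[h^{j+a}]\Big)[\xi^a].$$
The function $\frac j{j+a}\lambda^{j+a}$ is a primitive of $\lambda^a(\lambda^j)'$. Dividing by $j!$ and summing gives $D_x^aZ[\xi^a]=(-1)^aD_h^aZ_{f_a}[\xi^a]$ for $a\ge1$. The chain rule completes the proof. □

**Lemma 2.** *For each $x\in K$ and $h$, there is a measure $\Omega_h$ on $[-\|h\|,\|h\|]$, with positive semidefinite matrices of order $m$ as values, such that*
$$\nabla_h^2Z_f(x,h)=\int f''(\lambda)\,d\Omega_h(\lambda)$$
*for every entire $f$. Moreover, $u^T\Omega_h(\mathbb R)u\le n\|u\|^2$.*

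*Proof.* Let $(A,U)$ represent $(h,u)$. Differentiating $\operatorname{tr}f(A+\tau U)$ twice gives
$$D_h^2Z_f[u,u]=\sum_{i,j}U_{ij}^2\int_0^1f''\big(\sigma\lambda_i+(1-\sigma)\lambda_j\big)\,d\sigma. \tag{2.3}$$
So the linear map $f''\mapsto\nabla_h^2Z_f$ is bounded in the supremum norm on $[-\|h\|,\|h\|]$. It also sends polynomials that are nonnegative there to positive semidefinite matrices. The Weierstrass and Riesz theorems provide $\Omega_h$. Taking $f''=1$ gives $u^T\Omega_h(\mathbb R)u=\|U\|_F^2\le n\|u\|^2$. □

Write $Q_h(u)=D_h^2Z(x,h)[u,u]$. Lemma 2 gives
$$0\le Q_h(u)\le ne^{\|h\|}\|u\|^2. \tag{2.4}$$
In particular, $\Phi$ is convex in $M$, and $H\succeq0$.

**Lemma 3.** *For all $h,u\in\mathbb R^m$:*

(a) $Q_{h+\tau u}(u)\ge e^{-|\tau|\|u\|}Q_h(u)$ *for all real $\tau$;*

(b) $|D_h^3Z_{f_a}[u,u,u]|\le C(1+\|h\|)^{a+1}\|u\|\,Q_h(u)$ *for $0\le a\le3$.*

*Proof.* Let $(A,U)$ represent $(h,u)$. By (F3), $Q_{h+\tau u}(u)=\int b^2e^{\tau b}d\nu(b)$, with $|b|\le\|u\|$ on the support of $\nu$. This proves (a).

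For (b), first take $f'(\lambda)=e^{z\lambda}$ with $z\in\mathbb C$. Duhamel's formula gives
$$D_h^3Z_f[u,u,u]=2z^2\int_{\sigma\ge0,\ \sigma_1+\sigma_2+\sigma_3=1}\Theta(z\sigma)\,d\sigma_1d\sigma_2,$$
where $\Theta(w)=\operatorname{tr}(Ue^{w_1A}Ue^{w_2A}Ue^{w_3A})$.

Let $\gamma=\operatorname{Re}z$. If $\operatorname{Re}w$ is a permutation of $(\gamma,0,0)$, then two of the exponentials are unitary, and
$$|\Theta(w)|\le\|u\|\,\|e^{\gamma A/2}U\|_F^2=\|u\|\operatorname{tr}(e^{\gamma A}U^2).$$
By the three-lines theorem, the same bound holds when $\operatorname{Re}w$ lies in the convex hull of these three points.

On the circle $|z-1|=1/(1+\|h\|)$, the third derivative is therefore at most $4e\|u\|\operatorname{tr}(e^AU^2)$ in modulus. Since $f_a'=\partial_z^ae^{z\lambda}|_{z=1}$, Cauchy's estimate gives
$$|D_h^3Z_{f_a}[u,u,u]|\le C(1+\|h\|)^a\|u\|\operatorname{tr}(e^AU^2).$$

Finally, $\operatorname{tr}(e^AU^2)=\sum_{i,j}U_{ij}^2(e^{\lambda_i}+e^{\lambda_j})/2$. The ratio of each coefficient here to the corresponding coefficient of $Q_h(u)$ in (2.3) is $y\coth y\le1+y$, where $y=|\lambda_i-\lambda_j|/2\le\|h\|$. Hence $\operatorname{tr}(e^AU^2)\le(1+\|h\|)Q_h(u)$. □

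2.2. **Estimates for the Gaussian average.** Replacing $p$ by $p\circ M$ turns the pair $(x,M)$ into $(M^{-1}x,I)$. This preserves $\Phi$ and $H$, replaces $s$ by $M^Ts$, and adds a constant to $G$ and $F$. Throughout this subsection we use these coordinates and assume
$$M=I,\qquad H\preceq2I. \tag{2.5}$$
Call an event *rare* if its probability is at most $e^{-100\ell}$, and put
$$\Xi=ne^{-\ell}(\ell+|g|)^5e^{2\|g\|}.$$

**Lemma 4.** *Under (2.5):*

(a) $\Phi\le3m$, *and* $\|u\|\le2\sqrt\ell\,|u|$ *for all $u$;*

(b) $\mathbb Ee^{k\|g\|}\le e^{2k(k+1)\ell}$ *for $k\ge0$;*

(c) *for each orthogonal projector $P$, the event $\|Pg\|>102\ell$ is rare;*

(d) $\mathbb E[\Xi\,1_{\mathcal A}]\le1$ *for every rare event $\mathcal A$.*

*Proof.* The convex function $\tau\mapsto\Phi(x,\tau I)$ has value $ne^{-\ell}\le1$ at $0$ and derivative $\operatorname{tr}H\le2m$ at $1$. Hence $\Phi\le3m$. By the symmetry of $g$, we have $\mathbb EZ=\mathbb E\sum_i\cosh\lambda_i$, so
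$$\mathbb Ee^{\|g\|}\le6me^\ell\le e^{2\ell}. \tag{2.6}$$
Let $\sigma=\max_{|u|=1}\|u\|$. Some linear functional of Euclidean norm $\sigma$ is dominated by $\|\cdot\|$. Thus (2.6) gives $e^{\sigma^2/2}\le e^{2\ell}$, which proves (a).

By (2.6) and Jensen's inequality, $\mathbb E\|g\|\le2\ell$. Gaussian concentration gives $\mathbb Ee^{k\|g\|}\le\exp(k\,\mathbb E\|g\|+k^2\sigma^2/2)$, which proves (b).

Conditioning on $Pg$ gives $\mathbb Ee^{\|Pg\|}\le\mathbb Ee^{\|g\|}$. So (c) follows from (2.6) and Markov's inequality.

For (d), the fourth moment of $ne^{-\ell}(\ell+|g|)^5$ is at most $1$ when $C_0$ is large. Hölder's inequality with exponents $4,2,4$ then gives $\mathbb E[\Xi1_{\mathcal A}]\le e^{20\ell}e^{-25\ell}$. □

Let $\mathcal S(B)=e^{-\ell}\,\mathbb EQ_g(Bg)$ be the second derivative of $\Phi$ with respect to $M$ in the direction $B$. It is essential that the next bound contains only the first power of $\ell$.

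**Lemma 5.** *Under (2.5), $\mathcal S(B)\le C\ell\log(2m)\|B\|_F^2$ for every square matrix $B$ of order $m$.*

*Proof.* Let $P$ be an orthogonal projector of rank $k\ge1$. The function $\varphi(\tau)=\Phi(x,I-P+\tau P)$ is even, and $\varphi'(1)=\operatorname{tr}(PH)\le2k$. By Lemma 3(a),
$$2k\ge\int_0^1\varphi''(1-\tau)\,d\tau\ge e^{-\ell}\,\mathbb E\Big[Q_g(Pg)\int_0^1e^{-\tau\|Pg\|}d\tau\Big]\ge e^{-\ell}\,\mathbb E\frac{Q_g(Pg)}{1+\|Pg\|}.$$
The event $\|Pg\|\le102\ell$ therefore contributes at most $2k(1+102\ell)$ to $\mathcal S(P)$. Its complement is rare, and $e^{-\ell}Q_g(Pg)\le C\Xi$ by (2.4) and Lemma 4(a). Thus $\mathcal S(P)\le C\ell k$.

Next let $B\succeq0$ have eigenvalues $b_1\ge\dots\ge b_m$, and put $b_{m+1}=0$. Then $B=\sum_k(b_k-b_{k+1})P_k$ for nested projectors $P_k$ of rank $k$. Since $\sqrt{\mathcal S}$ is a seminorm,
$$\sqrt{\mathcal S(B)}\le C\sqrt\ell\sum_kb_k\big(\sqrt k-\sqrt{k-1}\big)\le C\sqrt\ell\,\|B\|_F\Big(\sum_{k=1}^m\frac1k\Big)^{1/2}.$$

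If $B$ is skew-symmetric, then $\Phi(x,e^{\tau B})$ is constant. Differentiating twice gives $\mathcal S(B)=\operatorname{tr}(HB^TB)\le2\|B\|_F^2$.

A general $B$ is the sum of a positive semidefinite, a negative semidefinite and a skew-symmetric matrix, each of norm at most $\|B\|_F$. □

We now let $x$ vary as well. Let $\Phi''$ and $\Phi'''$ denote the derivatives at $0$ of $\tau\mapsto\Phi(x+\tau\xi,I+\tau B)$.

**Lemma 6.** *Under (2.5), for all $\xi$ and all square matrices $B$,*
$$\xi^TH\xi-\tfrac1{10}|(\xi,B)|^2\le\Phi''\le C\ell^2|(\xi,B)|^2,\qquad|\Phi'''|\le C\ell^{9/2}|(\xi,B)|^3.$$

*Proof.* Assume $|(\xi,B)|=1$. By Lemma 2,
$$[V]^2=e^{-\ell}\,\mathbb E\int e^\lambda\,V(g,\lambda)^Td\Omega_g(\lambda)\,V(g,\lambda)$$
defines a Hilbert seminorm on polynomial vector fields $V$. It satisfies $[\xi]^2=\xi^TH\xi$ and $[Bg]^2=\mathcal S(B)$. We have
$$f_0''=e^\lambda,\qquad f_1''=(\lambda+1)e^\lambda,\qquad f_2''=\big((\lambda+1)^2-1\big)e^\lambda.$$
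Lemmas 1 and 2 therefore give the identity
$$\Phi''=\big[Bg-(\lambda+1)\xi\big]^2-\xi^TH\xi. \tag{2.7}$$

*Lower bound.* For every real $\lambda$, we have $(\lambda+1)^2e^\lambda\ge\frac{\ell^2}4(e^\lambda-e^{\ell/2})$. With Lemmas 2 and 4(a), this yields
$$[(\lambda+1)\xi]^2\ge\frac{\ell^2}4\big(\xi^TH\xi-4n\ell e^{-\ell/2}|\xi|^2\big).$$
Since $16/\ell^2\le1$, Lemma 5 gives
$$\begin{aligned}\big[Bg-(\lambda+1)\xi\big]^2&\ge\frac{16}{\ell^2}\Big(\frac12[(\lambda+1)\xi]^2-\mathcal S(B)\Big)\\&\ge2\xi^TH\xi-8n\ell e^{-\ell/2}|\xi|^2-\frac{C\log(2m)}\ell\|B\|_F^2.\end{aligned}$$
The last two coefficients are at most $1/10$ when $C_0$ is large. Substituting in (2.7) proves the lower bound.

*Upper bound.* By (2.7),
$$\Phi''\le2\mathcal S(B)+2e^{-\ell}\,\mathbb E\big[(1+\|g\|)^2Q_g(\xi)\big].$$
The first term is at most $C\ell^2$. In the second, the event $\|g\|\le102\ell$ contributes at most $C\ell^2\xi^TH\xi$. On its rare complement, the integrand, including the factor $e^{-\ell}$, is at most $C\Xi$.

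*Third derivative.* Put $u=Bg$ and $v=\ell\xi$. By Lemma 1, it suffices to bound the expectations of
$$e^{-\ell}\ell^{-a}\big|D_h^3Z_{f_a}(x,g)[v^a,u^{3-a}]\big|\qquad(0\le a\le3).$$
Polarization expresses each mixed derivative through diagonal values at the vectors $iu+jv$, with integers $|i|,|j|\le3$. By Lemma 3(b), the displayed quantity is at most
$$Ce^{-\ell}\ell^{-a}(1+\|g\|)^{a+1}\big(\|u\|+\|v\|\big)\big(Q_g(u)+Q_g(v)\big). \tag{2.8}$$
This is always at most $C\Xi$. Outside two rare events, we have $\|g\|\le102\ell$ and $|Bg|\le C\sqrt\ell$, and hence $\|u\|+\|v\|\le C\ell^{3/2}$. The expectation of (2.8) is thus at most
$$C\ell^{5/2}\big(\mathcal S(B)+\ell^2\xi^TH\xi\big)+C\le C\ell^{9/2}.\qquad\square$$

The vector $s$ serves as a dual slack.

**Lemma 7.** *Under (2.5), $s^Ty\ge0$ for all $y\in\overline K$, $s^Tx=\operatorname{tr}H$, and $|s|\le C\ell\sqrt m$.*

*Proof.* Let $(A,U)$ represent $(g,u)$. Lemma 1 and the symmetry of $g$ give
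$$s^Tu=e^{-\ell}\,\mathbb E\operatorname{tr}(Ae^AU)=e^{-\ell}\,\mathbb E\operatorname{tr}\big(A\sinh(A)\,U\big). \tag{2.12}$$
If $u\in\overline K$, then $U\succeq0$, so $s^Tu\ge0$. Differentiating $\Phi(\tau x,\tau I)=\Phi(x,I)$ gives $s^Tx=\operatorname{tr}H$.

By (2.3), $\sum_ie^{\lambda_i}U_{ii}^2\le Q_g(u)$. The Cauchy–Schwarz inequality in (2.12) now gives
$$|s^Tu|^2\le e^{-\ell}\,\mathbb E\big[\|g\|^2Z(x,g)\big]\cdot u^THu.$$
Splitting at $\|g\|=102\ell$ bounds the first factor by $C\ell^2\Phi+C\le C\ell^2m$. □

## 3. A Barrier with Nearly Linear Parameter

Recall that a smooth convex function $f$ on $K$ is a *logarithmically homogeneous self-concordant barrier with parameter $\vartheta$* if it tends to infinity at $\partial K$ and satisfies
$$|D^3f[\xi^3]|\le2\big(D^2f[\xi^2]\big)^{3/2},\qquad f(\tau x)=f(x)-\vartheta\log\tau\quad(\tau>0).$$

**Theorem 1.** *Let $K\subset\mathbb R^m$ be the hyperbolicity cone of a polynomial of degree $n$, and suppose that $\overline K$ contains no line. With $F$ as in (2.1) and a suitable absolute constant $C$, the function $C\ell^9F$ is a logarithmically homogeneous self-concordant barrier for $K$ with parameter*
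$$Cm\ell^9=O\big(m\log^9(2mn)\big).$$

*Proof.* By polar decomposition, we may restrict (2.1) to $M\succ0$. There $G(x,\cdot)$ has a positive definite Hessian. It tends to infinity at singular matrices and at infinity, because $\Phi\ge\frac12e^{-\ell}\,\mathbb Ee^{\|Mg\|_x}$. So there is a unique minimizer $M(x)\succ0$, and it is smooth in $x$. It also minimizes over all invertible matrices, whence $H(x,M(x))=I$.

Fix $x$ and change coordinates so that $M(x)=I$. Let $B=DM(x)[\xi]$, which is symmetric. Differentiating the stationarity condition shows that $D^2G[(\xi,B),(0,\Delta)]=0$ for all symmetric $\Delta$. Consequently
$$D^2F[\xi^2]=\Phi''+\|B\|_F^2,\qquad D^3F[\xi^3]=\Phi'''-2\operatorname{tr}B^3.$$
By Lemma 6,
$$D^2F[\xi^2]\ge\tfrac9{10}|(\xi,B)|^2,\qquad|D^3F[\xi^3]|\le C\ell^{9/2}\big(D^2F[\xi^2]\big)^{3/2}.$$
Thus $F$ is convex, and a multiple $C\ell^9F$ is self-concordant. The identity $\Phi(\tau x,\tau M)=\Phi(x,M)$ gives $F(\tau x)=F(x)-m\log\tau$.

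It remains to consider $x\to\bar x\in\partial K$. By Lemma 4(a), the ellipsoid $\{M(x)u:|u|\le1/(2\sqrt\ell)\}$ lies in $(\overline K-x)\cap(x-\overline K)$. These sets remain bounded, since $\overline K$ contains no line. They also lie in the slabs $|a^Th|\le a^Tx$, where $a\ne0$ is nonnegative on $K$ and vanishes at $\bar x$. Their volumes therefore tend to zero, and $F(x)\ge-\log\det M(x)\to\infty$. □

The parameter is optimal in the worst case up to the logarithmic factor, since every self-concordant barrier for $\mathbb R^m_+$ has parameter at least $m$ [19].

To see the weights in the case of SDP, let $p(x)=\det S(x)$ with $S$ linear, and put $S=S(x)$. By (2.12), $-\nabla F(x)$ is the image under the adjoint of $S(\cdot)$ of the matrix $X=S^{-1/2}WS^{-1/2}$, where
$$W=e^{-\ell}\,\mathbb E[A\sinh A],\qquad A=S^{-1/2}\,S\big(M(x)g\big)\,S^{-1/2}.$$
Here $W\succ0$ and $\operatorname{tr}W=m$. The central path of $F$ thus consists of Cholesky weighted centers in the sense of [7]. Their targets have eigenvalues proportional to those of $W$, so the total weight is $m$ instead of $n$.

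## 4. Target-Following Algorithm

We consider the hyperbolic program
$$\min\{c^Tx:\ x\in\mathcal F\},\qquad\mathcal F=\overline K\cap(x_0+\mathcal L), \tag{HP}$$
where $\mathcal L$ is a subspace given by a basis, and $|c|\le1$. We are given $0<r\le R$ such that $K$ contains the ball of radius $r$ about $x_0$, and $\mathcal F$ lies in the ball of radius $R$ about $x_0$.

Instead of evaluating $F$, we move $x$ and $M$ together. A *target* is a pair $w=(\mu,t)$ with $\mu>0$ and $t\ge0$. Its weighted centers are the stationary points, subject to $x\in x_0+\mathcal L$, of
$$G_w(x,M)=G(x,M)+t\,c^Tx+\frac\mu2\big(|x-x_0|^2+\|M\|_F^2\big).$$

4.1. **Proximity measure.** At a pair $(x,M)$ with $x\in K\cap(x_0+\mathcal L)$, define
$$\psi(z)=G_w\big(x+M\xi,\ M(I+B)\big),\qquad z=(\xi,B),\quad\xi\in M^{-1}\mathcal L,\quad B=B^T.$$
With $\Pi$ the orthogonal projector onto $M^{-1}\mathcal L$, we have
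$$\nabla\psi(0)=\Big(\Pi M^T\big(tc+\mu(x-x_0)-s\big),\ \ H+\mu M^TM-I\Big). \tag{4.1}$$
Our proximity measure is $d(x,M;w)=|\nabla\psi(0)|$. If $d\le1/2$, then
$$\tfrac12I\preceq H+\mu M^TM\preceq\tfrac32I, \tag{4.2}$$
so the estimates of Section 2.2 apply after a change of coordinates.

Put $\Lambda=C_1\ell^2$, with $C_1$ large, and $\theta=1/(10\Lambda)$.

**Lemma 8.** *Suppose $d(x,M;w)\le1/10$. Then $\psi$ is defined on the ball $|z|\le\theta$, and on this ball*
$$\tfrac14I\preceq\nabla^2\psi(z)\preceq\Lambda I,\qquad d\big(x+M\xi,M(I+B);w\big)\le2|\nabla\psi(z)|\le\tfrac25.$$

*Proof.* Write $J=I+B$, $x'=x+M\xi$, $M'=MJ$ and $d'=d(x',M';w)$. By Lemma 4(a), $\|M\xi\|_x\le2\sqrt\ell\,\theta<1$, so $x'\in K$. Let $s'$ and $H'$ be the values of $s$ and $H$ at $(x',M')$, and put $Y=H'+\mu M'^TM'-I$. Then
$$\nabla\psi(z)=\Big(\Pi J^{-1}M'^T\big(tc+\mu(x'-x_0)-s'\big),\ \ \tfrac12(J^{-1}Y+YJ^{-1})\Big). \tag{4.3}$$
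Pair the first component with $J\eta'$ for $\eta'\in M'^{-1}\mathcal L$, and the second component with $Y$. This gives
$$d'\le(1+\theta)|\nabla\psi(z)|. \tag{4.4}$$

Suppose for the moment that $d'\le1/2$. A direction $(\eta,\Delta)$ at $z$ corresponds to $(\eta',B')=(J^{-1}\eta,J^{-1}\Delta)$ in the coordinates in which $M'=I$. The second derivative of $\psi$ in this direction is
$$\Phi''+\mu|M'\eta'|^2+\mu\|M'B'\|_F^2+\operatorname{tr}(J^{-1}\Delta J^{-1}\Delta).$$
By Lemma 6 and (4.2), it is at most $\Lambda|(\eta,\Delta)|^2$, and at least
$$\tfrac12|\eta'|^2-\tfrac1{10}|(\eta',B')|^2+(1+\theta)^{-2}\|\Delta\|_F^2\ge\tfrac14|(\eta,\Delta)|^2.$$

Now move along a ray from $0$ inside the ball. As long as $d'\le1/2$, the upper bound on the Hessian gives $|\nabla\psi|\le1/10+\Lambda\theta=1/5$. Then (4.4) gives $d'\le2/5$. By continuity, $d'$ never reaches $1/2$, and all the assertions follow. □

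4.2. **Search directions.** Put $\beta=\theta/100$ and $\delta=\beta/(16\Lambda)$. Our search directions are estimates of $-\nabla\psi$ with error at most $\delta$. Each takes one round.

**Lemma 9.** *In the setting of Lemma 8, let $|z|\le\theta$ and $0<\gamma<1$. With probability at least $1-\gamma$, the gradient $\nabla\psi(z)$ can be computed to within $\delta$ from one batch of $(2mn)^{O(1)}/\gamma$ evaluations of $p$. The accompanying arithmetic has size polynomial in $mn/\gamma$ and depth polylogarithmic in $mn/\gamma$.*

*It can also be computed deterministically to within $\delta$, with batch size and arithmetic size $(2m)^{O(\ell)}$, and depth polylogarithmic in $mn$.*

*Proof.* By (4.3), it suffices to estimate $(M'^Ts',H')$ to within $\delta/2$. We drop the primes, and note that $H\preceq2I$ by Lemma 8. For $h=Mg$, expand
$$\nabla\log p(x-\tau h)=\sum_{k\ge0}v_k\tau^k.$$
If $(A,U)$ represents $(h,u)$, then $v_k^Tu=\operatorname{tr}(A^kU)$. By (2.2) and (2.12),
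$$(M^Ts,H)=\sum_{k\ge0}\mathbb EY_k,\qquad Y_k=\frac{e^{-\ell}}{k!}\big(kM^Tv_k,\ M^Tv_kg^T\big).$$
Lemma 4(a) gives $|M^Tv_k|\le2n\sqrt\ell\,\|h\|_x^k$. Hence
$$|Y_k|\le(1+|g|)\frac{(2\|h\|_x)^k}{k!}\le2^{-k}(1+|g|)\,e^{4\|h\|_x}.$$
By Lemma 4(b), $(\mathbb E|Y_k|^2)^{1/2}\le2^{-k}e^{C\ell}$.

Truncating the sum at some $q=O(\ell)$ therefore introduces an error of at most $\delta/4$. By Chebyshev's inequality, the average of $e^{C\ell}/(\delta^2\gamma)$ independent copies of the truncated sum is within $\delta/4$ of its mean with probability at least $1-\gamma$. Both $e^{C\ell}$ and $1/\delta$ are $(2mn)^{O(1)}$.

For each sample $g$ and each coordinate vector $e_j$, evaluate $p(x-\tau h+\sigma e_j)$ on a fixed grid of $(n+1)^2$ pairs $(\tau,\sigma)$. Interpolation gives the polynomials $p(x-\tau h)$ and $\nabla p(x-\tau h)$. Division of power series gives $v_0,\dots,v_q$. These operations, the averaging, and the computation of $\Pi$ and $J^{-1}$ are linear algebra of polynomial size and polylogarithmic depth [9].

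For the deterministic version, observe that the truncated sum is a polynomial in $g$ of degree at most $q+1$. By interpolation, its mean is a fixed linear combination of its values at the nonnegative integer points with coordinate sum at most $q+1$. There are at most $(m+1)^{q+1}$ such points. □

4.3. **Choice of targets.** We first decrease $\mu$, which centers the given point, and then increase $t$. Let $\alpha=\beta/(C_2\ell\sqrt m)$, with $C_2$ large.

**Algorithm 1.** (Target following for hyperbolic programming)

*Given $x_0$, $r$, $R$ and the required accuracy $\varepsilon\in(0,1)$.*

1. Set $x=x_0$, $M=(r/m)I$ and $(\mu,t)=(m^2/r^2,0)$.
2. While $t<3m/(\varepsilon R)$:
   - (a) If $\mu>R^{-2}$, set $\mu\leftarrow(1-\alpha)\mu$. Otherwise, set $t\leftarrow\beta/(2R)$ if $t=0$, and $t\leftarrow(1+\alpha)t$ if $t>0$.
   - (b) Form $\psi$ for the new target. Starting at $z=0$, repeat $z\leftarrow z-\widehat\nabla\psi(z)/\Lambda$ a total of $\lceil4\Lambda\log(32\Lambda)\rceil$ times, where $\widehat\nabla\psi$ is the estimate of Lemma 9.
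   - (c) With $z=(\xi,B)$, update $(x,M)\leftarrow(x+M\xi,\,M(I+B))$.
3. Output $x$.

**Theorem 2.** *Let $K\subset\mathbb R^m$ be the hyperbolicity cone of a polynomial $p$ of degree $n$, and suppose that $\overline K$ contains no line. Let (HP) be given with $x_0,r,R$ as above and $|c|\le1$. With probability at least $0.99$, Algorithm 1 outputs $x\in K\cap(x_0+\mathcal L)$ such that*
$$c^Tx\le\min_{y\in\mathcal F}c^Ty+\varepsilon R.$$
*It uses*
$$N=O\Big(\sqrt m\,\log^6(2mn)\,\log\frac{2mR}{r\varepsilon}\Big)$$
*rounds. Each round consists of one batch of evaluations of $p$ and real arithmetic, of size polynomial in $m,n,N$ and depth polylogarithmic in $m,n,N$.*

*With the deterministic estimates of Lemma 9, the algorithm always succeeds in the same number of rounds. Each round then has size $(2m)^{O(\log(2mn))}$ and depth polylogarithmic in $mn$.*

*Proof.* Assume that every gradient estimate has error at most $\delta$. We show by induction that $d(x,M;w)\le\beta$ at the start of each iteration and at termination.

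*Initialization.* At the start, $\mu M^TM=I$ and $\|Mu\|_{x_0}\le|u|/m$. Equations (2.2), (2.4) and (2.12) give $\|H\|_F+|M^Ts|\le Cne^{-\ell}$. By (4.1), $d\le\beta$ when $C_0$ is large.

*Changing the target.* Suppose $d\le\beta$. By (4.2) and Lemma 7,
$$\mu M^TM\preceq2I,\qquad|M^Ts|\le C\ell\sqrt m.$$
There are three cases.

- While $\mu$ decreases, we have $t=0$. Then (4.1) gives $|\mu\Pi M^T(x-x_0)|\le\beta+|M^Ts|$. Also $\|\mu M^TM\|_F\le2\sqrt m$. So step (a) changes (4.1) by at most $\alpha C_2\ell\sqrt m=\beta$.

- When $t$ first becomes positive, we have $\mu\ge R^{-2}/2$, so $|M^Tc|\le2R$. The change in (4.1) is again at most $\beta$.

- Afterwards $\mu\le R^{-2}$ and $|x-x_0|\le R$, so $|\mu M^T(x-x_0)|\le\sqrt2$. By (4.1),
$$|t\,\Pi M^Tc|\le\beta+|M^Ts|+\sqrt2\le C_2\ell\sqrt m. \tag{4.5}$$
Multiplying $t$ by $1+\alpha$ thus changes (4.1) by at most $\beta$.

In each case, $d\le2\beta$ for the new target.

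*Recentering.* By Lemma 8, $\psi$ is $\frac14$-strongly convex on the ball $|z|\le\theta$. Its minimizer $z^*$ over this ball satisfies $|z^*|\le4|\nabla\psi(0)|\le8\beta$. It is therefore interior, and $\nabla\psi(z^*)=0$. The iterates of step (b) satisfy
$$|z_{k+1}-z^*|\le\Big(1-\frac1{4\Lambda}\Big)|z_k-z^*|+\frac\delta\Lambda.$$
Hence $|z_k-z^*|\le8\beta e^{-k/(4\Lambda)}+4\delta$. In particular, all iterates have norm less than $17\beta<\theta$, so these estimates apply throughout. The last iterate is within $\beta/(2\Lambda)$ of $z^*$, and its gradient has norm at most $\beta/2$. Lemma 8 gives $d\le\beta$ after step (c), completing the induction.

*Accuracy.* At termination, the same argument applied to the final pair gives a stationary point of $\psi$ of norm at most $4\beta$. By Lemma 8, it corresponds to a pair $(x^*,M^*)$ with $d=0$. Write $s^*$ and $H^*$ for the associated values of $s$ and $H$.

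By (4.1), $H^*\preceq I$, and $tc+\mu(x^*-x_0)-s^*$ is orthogonal to $\mathcal L$. For $y\in\mathcal F$, Lemma 7 gives
$$t\,c^T(x^*-y)=s^{*T}(x^*-y)+\mu(x^*-x_0)^T(y-x^*)\le\operatorname{tr}H^*+\frac\mu4|y-x_0|^2\le m+1.$$
By (4.5), $t|c^T(x-x^*)|\le4\beta C_2\ell\sqrt m\le\sqrt m$. Therefore $c^T(x-y)\le3m/t\le\varepsilon R$.

*Number of rounds.* Since $\alpha^{-1}=O(\ell^3\sqrt m)$, the number of targets is
$$O\big(\ell^3\sqrt m\,\log(2m\ell R/(r\varepsilon))\big).$$
Each takes $O(\ell^2\log\ell)$ rounds, which gives the stated bound on $N$. This number is known in advance. Taking $\gamma=1/(100N)$ in Lemma 9, with fresh samples in each round, bounds the total failure probability by $1/100$. The assertions about size and depth follow from the same lemma. □

## 5. Conclusion

For hyperbolicity cones that contain no line, Gaussian weights give a barrier whose parameter is nearly linear in the dimension. On bounded feasible regions with a given interior point, they give a target-following algorithm whose number of rounds is nearly the square root of the dimension. The degree enters both bounds only through logarithms. The algorithm needs only values of the polynomial, and determinantal representations appear in the proofs alone.

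Two features of the linear programming results of [16] are not recovered. Their barrier can be evaluated to high accuracy in deterministic polynomial time, whereas our estimates require either randomness or quasi-polynomial work. Their iterations solve only polylogarithmically many linear systems, whereas our randomized rounds use polynomially many samples. We leave open whether either feature extends to hyperbolic programming.

## References

[1] J. Abernethy and E. Hazan, *Faster convex optimization: simulated annealing with an efficient universal barrier*, Proc. ICML, 2016.

[2] K. M. Anstreicher, *The volumetric barrier for semidefinite programming*, Math. Oper. Res. **25** (2000), 365–380.

[3] H. H. Bauschke, O. Güler, A. S. Lewis, and H. S. Sendov, *Hyperbolic polynomials and convex analysis*, Canad. J. Math. **53** (2001), 470–488.

[4] S. Bubeck and R. Eldan, *The entropic barrier: a simple and optimal universal self-concordant barrier*, arXiv:1412.1587.

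[5] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, Proc. NeurIPS, 2019.

[6] E. Challis and D. Barber, *Gaussian Kullback–Leibler approximate inference*, J. Mach. Learn. Res. **14** (2013), 2239–2286.

[7] C. B. Chua, *Target following algorithms for semidefinite programming*, Research Report CORR 2006-10, University of Waterloo, 2006.

[8] C. B. Chua, *Target-following framework for symmetric cone programming*, Research Report, Nanyang Technological University, 2011.

[9] L. Csanky, *Fast parallel matrix inversion algorithms*, SIAM J. Comput. **5** (1976), 618–623.

[10] T. Figiel and N. Tomczak-Jaegermann, *Projections onto Hilbertian subspaces of Banach spaces*, Israel J. Math. **33** (1979), 155–171.

[11] L. Gårding, *An inequality for hyperbolic polynomials*, J. Math. Mech. **8** (1959), 957–965.

[12] O. Güler, *Hyperbolic polynomials and interior point methods for convex programming*, Math. Oper. Res. **22** (1997), 350–377.

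[13] J. W. Helton and V. Vinnikov, *Linear matrix inequality representation of sets*, Comm. Pure Appl. Math. **60** (2007), 654–674.

[14] B. Jansen, C. Roos, T. Terlaky, and J.-P. Vial, *Primal-dual target-following algorithms for linear programming*, Ann. Oper. Res. **62** (1996), 197–231.

[15] L. S. Koplienko, *Trace formula for nontrace-class perturbations*, Siberian Math. J. **25** (1984), 735–743.

[16] Y. T. Lee and A. Sidford, *Solving linear programs with $\widetilde O(\sqrt{\mathrm{rank}})$ linear system solves*, arXiv:1910.08033.

[17] A. S. Lewis, P. A. Parrilo, and M. V. Ramana, *The Lax conjecture is true*, Proc. Amer. Math. Soc. **133** (2005), 2495–2499.

[18] S. Mizuno, *A new polynomial time method for a linear complementarity problem*, Math. Program. **56** (1992), 31–43.

[19] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

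[20] OpenAI, *Hyperbolicity cones without semidefinite lifts*, preprint, github.com/openai/math, October 2026.

[21] J. Renegar and M. Sondjaja, *A polynomial-time affine-scaling method for semidefinite and hyperbolic programming*, arXiv:1410.6734.

[22] Z. Song and R. Zhang, *A matrix Lee–Sidford barrier and faster semidefinite programming*, arXiv:2611.30757.

[23] H. R. Stahl, *Proof of the BMV conjecture*, Acta Math. **211** (2013), 255–290.

[24] P. M. Vaidya, *A new algorithm for minimizing convex functions over convex sets*, Math. Program. **73** (1996), 291–341.
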